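\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\law}{\stackrel{\mathrm{law}}{=}}
\newcommand{\sot}{\mathbin{\widetilde{\otimes}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\Large\bf Stein characterizations with few test functions for linear combinations of chi-square random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arras, Azmoodeh, Poly and Swan characterized finite linear combinations of independent centered chi-square variables, within finite sums of Wiener chaoses, by a Stein identity imposed on all polynomials. For every non-zero target of this type, we prove that finitely many polynomials suffice on the sum of the first $q$ chaoses if and only if $q\le 3$. For $q\le3$ their number, which we do not compute, depends only on the target and not on the number of Gaussian variables, and the identities control the Wasserstein distance. For arbitrary $q$, if the target has simple eigenvalues and the tested variable is centered and non-zero, any family of monomials with infinitely many even and infinitely many odd exponents suffices.
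\end{abstract}

\tableofcontents

\section{Introduction and overview}

\subsection{On Stein characterizations}

Stein's method \cite{S72,CGS} compares a random variable $F$ with a target $F_\infty$ through the numbers $\E[\mathcal A_\infty f(F)]$, where the linear operator $\mathcal A_\infty$ is chosen so that they vanish when $F\law F_\infty$. A Stein characterization is the converse implication, for $f$ in a given class. The smaller the class, the stronger the statement.

Our targets are the non-zero elements of finite rank of the second Wiener chaos,
\begin{equation}\label{target}
F_\infty=\frac12\sum_{l=1}^d\lambda_l(N_l^2-1),\qquad d\ge1,\quad \lambda_l\in\R\setminus\{0\},
\end{equation}
where the $N_l$ are independent standard Gaussians. The eigenvalues $\lambda_l$ may be repeated unless we say otherwise. Put
\begin{equation}\label{operator}
\begin{gathered}
P(t)=\prod_{l=1}^d(1-\lambda_lt),\qquad Q(t)=P(t)\sum_{l=1}^d\frac{\lambda_l^2t}{2(1-\lambda_lt)},\\
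\mathcal A_\infty f(x)=x\,P\Big(\frac d{dx}\Big)f(x)-Q\Big(\frac d{dx}\Big)f(x).
\end{gathered}
\end{equation}
Up to a constant factor, this is the operator of Arras, Azmoodeh, Poly and Swan \cite{AAPS}. Let $\PP_q$ be the sum of the Wiener chaoses of orders $1,\dots,q$ of an isonormal process on an infinite-dimensional separable Hilbert space. Its elements are centered. Theorem 2.1 of \cite{AAPS} states that, for distinct $\lambda_l$ and $F\in\PP_q$,
\begin{equation}\label{source}
F\law F_\infty\quad\Longleftrightarrow\quad \E[\mathcal A_\infty f(F)]=0\ \text{ for every polynomial } f .
\end{equation}
We ask how many of these polynomials are needed. Since $\PP_q$ is infinite-dimensional, counting parameters does not answer the question. We show that finitely many are enough exactly when $q\le3$, whatever the target \eqref{target}. We also show that, under the hypotheses of \eqref{source} and for $F\neq0$, arbitrarily sparse infinite families of monomials are enough for all $q$ at once.

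\subsection{Finite criteria on Wiener space}

The first finite criteria concern a single chaos. Two moments decide convergence to a Gaussian law (Nualart and Peccati \cite{NuPe}), and three moments decide convergence to a gamma law in a chaos of even order (Nourdin and Peccati \cite{NP09}). The closest predecessor of our first theorem is due to Nourdin and Poly \cite{NoPo}. They proved that finitely many cumulants decide convergence to \eqref{target} for sequences in the second chaos. Wasserstein bounds in that setting were obtained in \cite{AAPS2}.

For sums of chaoses, Azmoodeh, Peccati and Poly \cite{APP} and Krein \cite{Krein} gave criteria for convergence to \eqref{target}. Besides finitely many cumulants, these involve a condition on the iterated Gamma operators of Malliavin calculus, which is not a moment condition. Basse-O'Connor, Kramer-Bang and Svendsen \cite{BKS} proved a fourth moment theorem, with Gaussian target, for sums of two chaoses of different parities. The limit laws of Gaussian polynomials of bounded degree are described by Herry, Malicet and Poly \cite{HMP} and by Assaad \cite{As}. The latter also gives a finite cumulant test for a quadratic law to be a limit from a fixed chaos. On the side of Stein's method, Azmoodeh, Gasbarra and Gaunt \cite{AGG} proved that many polynomial Stein operators are characterizing, using test classes that contain all the functions $e^{\mathrm i\xi x}$. None of these results reduces \eqref{source} to finitely many identities on $\PP_3$, or excludes such a reduction on $\PP_4$.

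\section{Characterizations with few test functions: main results}

For $j\ge0$ let $s_j(F)=\E[\mathcal A_\infty f_j(F)]$, where $f_j(x)=x^j$. In terms of the formal series $\MM_F(t)=\sum_j\E[F^j]t^j/j!$,
\begin{equation}\label{gen}
\sum_{j\ge0}s_j(F)\frac{t^j}{j!}=P(t)\MM_F'(t)-Q(t)\MM_F(t).
\end{equation}
We have $s_j(F_\infty)=0$, and $s_j(F)$ equals $\E[F^{j+1}]$ plus a linear combination of lower moments. For centered $F$, the vectors $(s_j(F))_{1\le j\le m}$ and $(\E[F^j]-\E[F_\infty^j])_{2\le j\le m+1}$ are therefore related by an invertible linear map that depends only on $m$ and the target. The three theorems below are proved in Section \ref{proofs}.

\subsection{The sum of the first three chaoses}

We write $d_W$ for the $1$-Wasserstein distance.

\begin{thm}[Finite Stein characterization]\label{cubic}
Let $F_\infty$ be as in \eqref{target}. There are an integer $n_0$ and a constant $C$, depending only on $\lambda_1,\dots,\lambda_d$, such that every $F\in\PP_3$ satisfies
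\[
\min\{1,d_W(F,F_\infty)\}\le C\max_{1\le j\le n_0}|s_j(F)|^{1/n_0}.
\]
In particular, $F\in\PP_3$ has the law of $F_\infty$ if and only if $\E[\mathcal A_\infty f(F)]=0$ for all polynomials $f$ of degree at most $n_0$.
\end{thm}

Consequently, a sequence in $\PP_3$ converges in law to $F_\infty$ as soon as its first $n_0+1$ moments converge to those of $F_\infty$. No condition on Gamma operators is needed.

\begin{ex}
For $(\lambda_1,\lambda_2)=(1,-1)$ the target has the law of $N_1N_2$, and $s_j(F)=\E[F^{j+1}]-j^2\E[F^{j-1}]$. The variables $N_0\sum_{i=1}^n(N_i^2-1)/\sqrt{2n}$ lie in the third chaos and converge to this target. So the cubic part of $F$ need not be small when the $s_j(F)$ are small.
\end{ex}

\begin{rem}
The proof is by contradiction. It does not give a value of $n_0$, and we do not claim that the exponent $1/n_0$ is optimal.
\end{rem}

\subsection{Sharpness: the sum of the first four chaoses}

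\begin{thm}\label{quartic}
Let $F_\infty$ be as in \eqref{target} and let $m\ge1$. There is a centered polynomial $F$ of degree four in $2m+d$ independent standard Gaussians whose first $m$ moments are those of $F_\infty$, and whose law is not that of $F_\infty$.
\end{thm}

This $F$ satisfies the Stein identity for all polynomials of degree less than $m$. The two theorems thus give the following.

\begin{cor}
Let $F_\infty$ be as in \eqref{target} and let $q\ge2$. The polynomials in \eqref{source} can be restricted to a finite set, valid for all $F\in\PP_q$, if and only if $q\le3$.
\end{cor}

\begin{ex}
The construction is explicit. For $m=2$, take $0<\eps<4/93$, $c_1^2=2/\eps+63/2$ and $c_2^2=1/\eps-93/4$. If $X,Y_i,Y_i'$ are independent standard Gaussians, then
\[
X^2\Big(3-\frac\eps2\sum_{i=1}^2 i\big[(Y_i+X)^2+(Y_i'+c_i)^2\big]\Big)
\]
has the same first two moments as $X^2$.
\end{ex}

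\subsection{Arbitrary finite sums of chaoses}

Beyond degree three infinitely many polynomials are required, but they can be taken as sparse as one wishes.

\begin{thm}[Sparse Stein characterization]\label{sparse}
Let $F_\infty$ be as in \eqref{target} with distinct $\lambda_l$, and let $F\in\PP_q\setminus\{0\}$ for some $q\ge1$. If $s_j(F)=0$ for infinitely many even $j$ and for infinitely many odd $j$, then $F\law F_\infty$.
\end{thm}

\begin{rem}
The variable $F=0$ must be excluded, since $s_j(0)=0$ for $j>d$. Some condition on parities is also needed: if $F_\infty$ and $F$ are both symmetric, then $s_j(F)=0$ for all even $j$.
\end{rem}

\section{Proofs}\label{proofs}

We write $I_k$ for multiple Wiener--It\^o integrals and use three standard facts, for which we refer to \cite{NP}.

\begin{itemize}
\item[(F1)] For $F\in\PP_q$ and $p\ge2$, hypercontractivity gives $\|F\|_{L^p}\le p^{q/2}\|F\|_{L^2}$. Joint cumulants are thus bounded multilinear forms on $\PP_q$, with dimension-free bounds. If the component of order $q$ of $F$ is non-zero, then $\|F\|_{L^p}\ge c_Fp^{q/2}$ with $c_F>0$. Indeed, for a suitable unit vector $v$, $\E[F\mid I_1(v)]$ is a polynomial of exact degree $q$ in one Gaussian.

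\item[(F2)] Every $F\in\PP_2$ can be written $\sum_i\big(\frac12\nu_i(N_i^2-1)+b_iN_i\big)$ with square-summable coefficients. The derivative of $K_F=\log\MM_F$ is
\[
K_F'(t)=\sum_i\Big(\frac{\nu_i^2t}{2(1-\nu_it)}+\frac d{dt}\,\frac{b_i^2t^2}{2(1-\nu_it)}\Big).
\]
It is meromorphic on $\mathbb C$, and its residue at $1/\nu$ is $-\frac12\#\{i:\nu_i=\nu\}$.

\item[(F3)] Suppose that a sequence $G_n\in\PP_q$ is bounded in $L^2$ and that all proper self-contractions of its kernels tend to $0$. Then $\E[e^{\mathrm i\xi G_n}]-e^{-\xi^2\E[G_n^2]/2}\to0$ for every real $\xi$. This is the theorem of Nualart--Peccati and Peccati--Tudor \cite{NuPe,PT}.
\end{itemize}

We begin with three lemmas for Theorem \ref{cubic}. The first two concern a sequence of cubic polynomials
\begin{equation}\label{F}
F=F_n=I_1(a)+\tfrac12I_2(A)+\tfrac16I_3(T)
\end{equation}
in a standard Gaussian vector $Z$ of a Euclidean space $H=H_n$ of finite dimension. We assume that \emph{every moment of $F_n$ converges to that of $F_\infty$}. The index $n$ is usually omitted, and $O(\cdot)$, $o(\cdot)$ refer to $n\to\infty$.

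Here $A$ is a symmetric matrix and $T$ is a symmetric $3$-tensor. We write $\|\cdot\|_p$ for Schatten norms, so that $\|\cdot\|_\infty$ is the operator norm, and $\|T\|_2$ for the Euclidean norm. The sequences $|a|$, $\|A\|_2$, $\|T\|_2$ are bounded. Let $T_v$ be the matrix $T(v,\cdot,\cdot)$. For a matrix $B$, define the vector $T[B]$ by $\langle T[B],v\rangle=\tr(T_vB)$. With $\|T\|_*=\sup_{|v|=1}\|T_v\|_\infty$,
\begin{equation}\label{TB}
|T[B]|\le\|T\|_2\|B\|_2,\qquad |T[B]|\le\|T\|_*\|B\|_1 .
\end{equation}
In this notation $I_2(A)=\langle Z,AZ\rangle-\tr A$ and $I_3(T)=T(Z,Z,Z)-3\tr T_Z$.

Given a subspace $E\subset H$, let $\Pi$ and $\Pi^\perp$ be the orthogonal projections on $E$ and $E^\perp$, and put $X=\Pi Z$, $Y=\Pi^\perp Z$. A superscript $\circ$ means that $\Pi^\perp$ is applied in every index. For example, $A^\circ=\Pi^\perp A\Pi^\perp$.

Equip $\mathcal H=H\oplus\mathrm{Sym}(H)$ with the squared norm $|v|^2+\frac12\|B\|_2^2$. We use the self-adjoint operator
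\[
\LL(v,B)=\big(Av+\tfrac12T[B],\,T_v\big),
\]
whose quadratic form is $\langle v,Av\rangle+\tr(T_vB)$. The next proof isolates a few directions and treats the rest as Gaussian, an idea familiar from the decompositions in \cite{DS,HMP,As}.

\begin{lem}\label{spectrum}
We have $\|T\|_*\to0$. Along a subsequence, $\LL$ has orthonormal eigenvectors $(v_l,B_l)$, $1\le l\le d$, with eigenvalues $\mu_l\to\lambda_l$, and the norm of $\LL$ on their orthogonal complement tends to $0$.
\end{lem}

\begin{proof}
For a unit vector $v$ and an even $p$, conditioning $F$ on $\langle v,Z\rangle$ gives
$p^{3/2}|T(v,v,v)|\le C(\|F\|_{L^p}+p)$. Also $\|F\|_{L^p}\to\|F_\infty\|_{L^p}\le Cp$. Let $n\to\infty$, then $p\to\infty$, and polarize. This gives $\|T\|_*\to0$.

Choose integers $k=k_n\to\infty$ with $k\|T\|_*\to0$. For this proof only, let $E$ be spanned by the first $k$ singular vectors of $A$ and those of the map $v\mapsto T_v$, with $E=H$ if $k\ge\dim H$. Then $\dim E\le 2k$, and
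\[
|Av|+\|T_v\|_2\le Ck^{-1/2}|v|\qquad(v\in E^\perp).
\]
The blocks of $T$ with at least two indices in $E$ have norm $O(k\|T\|_*)$. Hence, up to $o(1)$ in $L^2$,
\[
F=I_1(a)+\tfrac12I_2(A-A^\circ)+\tfrac12I_2\big((A+T_X)^\circ\big)+\tfrac16I_3(T^\circ),
\]
where the third integral is taken in $Y$ with $X$ frozen. The first two terms are affine in $Y$. In probability, $(A+T_X)^\circ$ is bounded in $\|\cdot\|_2$ and tends to $0$ in $\|\cdot\|_\infty$. The proper contractions of $T^\circ$ are $O(k^{-1/2})$. Applying (F3) conditionally on $X$, we find that
\[
\widetilde F=I_1(a)+\tfrac12I_2(A-A^\circ)+\tfrac12\tr\big((A+T_X)^\circ G\big)+6^{-1/2}\|T^\circ\|_2\,N
\]
also converges in law to $F_\infty$. Here $(Z,G,N)$ is a standard Gaussian vector of $\mathcal H\oplus\R$.

The variable $\widetilde F$ is quadratic. The operator $\widetilde\LL$ of its quadratic part has quadratic form $\langle v,(A-A^\circ)v\rangle+\tr((T_{\Pi v})^\circ B)$ on $\mathcal H$. For unit $v$,
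\[
\|T_v-(T_{\Pi v})^\circ\|_2\le Ck^{-1/2}+Ck^{1/2}\|T\|_*,
\]
and $\|A^\circ\|_\infty\to0$. Thus $\|\widetilde\LL-\LL\|_\infty\to0$.

List the eigenvalues $\nu_i$ of $\widetilde\LL$ by decreasing modulus, followed by zeros, so that $|\nu_i|\le Ci^{-1/2}$. Pass to a subsequence along which each $\nu_i$ converges. By (F2), the functions $K_{\widetilde F}'$ are locally bounded, for large $n$, off the discrete set of the inverses of the non-zero limits. By (F1), their Taylor coefficients at $0$ converge to those of $K_{F_\infty}'$. Vitali's theorem and a comparison of residues show that the non-zero limits are exactly $\lambda_1,\dots,\lambda_d$, with multiplicity. Weyl's inequality transfers this conclusion to $\LL$.
\end{proof}

We work along this subsequence. For $l\le d$ the eigenvector equations read
\begin{equation}\label{eigen}
B_l=T_{v_l}/\mu_l,\qquad Av_l+\tfrac1{2\mu_l}T[T_{v_l}]=\mu_lv_l .
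\end{equation}
From now on $E=\mathrm{span}(v_1,\dots,v_d)$. Define $\eps=\eps_n\ge0$ by
\begin{equation}\label{eps}
\eps^2=\sum_{l=1}^d\big(|\mu_l-\lambda_l|+\|T_{v_l}\|_\infty\big)+\big|\E[F^2]-\E[F_\infty^2]\big| .
\end{equation}
Then $\eps\to0$.

\begin{lem}\label{structure}
Each of the following quantities is $O(\eps)$:
\[
|a|,\quad\|A\Pi^\perp\|_2,\quad\|T^\circ\|_2,\quad\|T\|_*,\quad\Big|\tr(\Pi A)-\sum_{l=1}^d\lambda_l\Big|,\quad d_W(F,F_\infty).
\]
\end{lem}

\begin{proof}
Put $V_l=I_1(v_l)+\frac12I_2(B_l)$ and
\[
\Xi_l=I_2(v_l\otimes v_l)+I_3(v_l\sot B_l)+\tfrac14I_4(B_l\sot B_l).
\]
Since $\|B_l\|_\infty=O(\eps^2)$, the product formula gives $V_l^2-1=\Xi_l+O(\eps^2)$ in $L^2$. For the same reason,
\begin{equation}\label{inner}
\begin{aligned}
\langle v_l\sot B_l,v_k\sot B_k\rangle&=\tfrac13\langle v_l,v_k\rangle\tr(B_lB_k)+O(\eps^4),\\
\langle B_l\sot B_l,B_k\sot B_k\rangle&=\tfrac13\big(\tr(B_lB_k)\big)^2+O(\eps^4).
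\end{aligned}
\end{equation}
Hence
\[
\E[\Xi_l\Xi_k]=2\big(\langle v_l,v_k\rangle+\tfrac12\tr(B_lB_k)\big)^2+O(\eps^4)=2\cdot\mathbf 1_{l=k}+O(\eps^4).
\]
Moreover $\E[F\Xi_l]=\langle v_l,Av_l\rangle+\tr(T_{v_l}B_l)=\mu_l$. As $\E[F_\infty^2]=\frac12\sum\lambda_l^2$, we obtain
\begin{equation}\label{L2}
\E\Big[\Big(F-\tfrac12\sum\lambda_l\Xi_l\Big)^2\Big]=\E[F^2]-\sum\lambda_l\mu_l+\tfrac12\sum\lambda_l^2+O(\eps^4)=O(\eps^2).
\end{equation}
Read chaos by chaos, this says that the tensors
\[
a,\qquad A-\sum\lambda_lv_l\otimes v_l,\qquad T-3\sum\lambda_lv_l\sot B_l,\qquad\sum\lambda_lB_l\sot B_l
\]
have Euclidean norm $O(\eps)$. The first four bounds follow.

By \eqref{inner}, the operator $\sum\lambda_lB_l\otimes B_l$ on matrices also has Hilbert--Schmidt norm $O(\eps)$. Its rank is at most $d$, so its trace $\sum\lambda_l\|B_l\|_2^2$ is $O(\eps)$. Therefore
$\tr(\Pi A)=\sum\lambda_l|v_l|^2+O(\eps)=\sum\lambda_l+O(\eps)$.

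For the last bound, let $V=(V_l)_{l\le d}$ and $\mathbf N=(N_l)_{l\le d}$. The Malliavin--Stein inequality \cite[Theorems 5.1.3 and 6.1.1]{NP} states that
\[
d_W(V,\mathbf N)\le C_d\max_{l,k}\big\|\mathbf 1_{l=k}-\langle DV_l,-DL^{-1}V_k\rangle\big\|_{L^2},
\]
where $D$ is the Malliavin derivative and $L$ the Ornstein--Uhlenbeck generator. The bracket equals $\langle v_l+B_lZ,v_k+\frac12B_kZ\rangle$, so the right-hand side is $O(\eps^2)$. For an optimal coupling, the Cauchy--Schwarz inequality gives
\[
\E|V_l^2-N_l^2|\le\big(\E|V_l-N_l|\big)^{1/2}\big(\E(|V_l|+|N_l|)^3\big)^{1/2}=O(\eps).
\]
Together with \eqref{L2}, this yields $d_W(F,F_\infty)=O(\eps)$.
\end{proof}

The third lemma is deterministic. It contains the positivity that is special to degree three.

\begin{lem}\label{rigid}
Fix $r\ge1$. For each $n$, let $\pi$ be a real polynomial on $\R^r$ of degree at most $3$ with $\pi(0)=0$. Let $B(y)$ be a real symmetric matrix, linear in $y\in\R^r$, and let $u(y)$ be a real vector, homogeneous quadratic in $y$. Suppose that $|\pi|$, $\|B\|_4$ and $|u|$ are bounded on the unit ball, uniformly in $n$. Put
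\begin{equation}\label{W}
W(y)=\pi(y)+\sum_{j\ge4}\frac{\tr B(y)^j}{2j}+\frac12\big\langle u(y),(1-B(y))^{-1}u(y)\big\rangle
\end{equation}
and $g_n(s)=\int e^{W(s\theta)}d\theta$, where $d\theta$ is the uniform probability on the unit sphere. If every Taylor coefficient of $g_n-1$ at $0$ tends to $0$, then $|\pi|$, $\|B\|_4$ and $|u|$ tend to $0$ uniformly on the unit ball.
\end{lem}

\begin{proof}
We may pass to subsequences, so assume that $\beta_n=\max_\theta\|B(\theta)\|_\infty$ converges to some $\beta$. On each compact subset of the complex disc $|s|<1/\beta$, the $g_n$ are holomorphic and uniformly bounded for large $n$. Hence $g_n\to1$ on this disc, with all derivatives.

Suppose that $\beta>0$. Let $\nu_i$ be the eigenvalues of $B(\theta)$, and let $u_i$ be the coordinates of $u(\theta)$ in an orthonormal eigenbasis. Then
\[
W(s\theta)=\pi(s\theta)+\sum_i\Big(-\frac12\log(1-s\nu_i)-\sum_{j=1}^3\frac{(s\nu_i)^j}{2j}+\frac{s^4u_i^2}{2(1-s\nu_i)}\Big).
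\]
Take $0\le s<\min(1/\beta,1/\beta_n)$ and put $\Delta=1-s\max_i\nu_i$. The constants below do not depend on $n$, $s$ or $\theta$. A summand with $\nu_i\le0$ is $O(\nu_i^4+u_i^2)$, as are its first $r$ derivatives in $s$. A summand with $\nu_i>0$ has non-negative Taylor coefficients. Keeping only the logarithm of the largest eigenvalue when $\Delta\le1/2$, we get
\[
W(s\theta)\ge-C,\qquad \partial_s^jW(s\theta)\ge c\Delta^{-j}-C\quad(1\le j\le r).
\]
If $\Delta$ is below some fixed $\Delta_0>0$, all these derivatives are positive, and Fa\`a di Bruno's formula gives $\partial_s^re^W\ge e^W\partial_s^rW\ge c'\Delta^{-r}$. If $\Delta\ge\Delta_0$, then $|\partial_s^re^W|\le C'$.

The function $\theta\mapsto\max_i\nu_i$ is $\beta_n$-Lipschitz. Its maximum is $\beta_n$, because $B(-\theta)=-B(\theta)$. So $\Delta\le2(1-s\beta_n)$ on a set of measure at least $c(1-s\beta_n)^{r-1}$, and
\[
g_n^{(r)}(s)\ge c''(1-s\beta_n)^{-1}-C''.
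\]
For fixed $s$ close to $1/\beta$, this contradicts $g_n^{(r)}(s)\to0$.

Thus $\beta=0$, and $W=\pi+\frac18\|B\|_4^4+\frac12|u|^2+o(1)$ locally uniformly. Along a subsequence, $W$ converges to a polynomial $W_\infty$ of degree at most $4$, and all spherical means of $e^{W_\infty}$ equal $1$. The leading homogeneous part of $W_\infty$ cannot be positive anywhere, since these means would then be unbounded. The quartic part is non-negative, so it vanishes. This gives $\|B\|_4\to0$ and $u\to0$. The cubic part is odd, so it vanishes too. After a rotation, $W_\infty=\sum_i(\frac12\delta_iy_i^2+b_iy_i)$. Integrating $e^{W_\infty}$ against the centered Gaussian law with covariance $\zeta^{-1}\mathrm{Id}$ gives
\[
\prod_i(1-\delta_i/\zeta)^{-1/2}\exp\frac{b_i^2}{2(\zeta-\delta_i)}=1\qquad\text{for large }\zeta .
\]
The logarithmic derivative of the left side is a rational function that vanishes identically. Its double poles force $b_i=0$, and its simple poles force $\delta_i=0$. Hence $\pi\to0$.
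\end{proof}

\begin{proof}[Proof of Theorem \ref{cubic}]
Suppose that the theorem is false. Taking $n_0=C=n$, we find $F_n\in\PP_3$ with
\begin{equation}\label{contra}
\max_{1\le j\le n}|s_j(F_n)|<\big(n^{-1}\min\{1,d_W(F_n,F_\infty)\}\big)^n .
\end{equation}
Both sides are $L^2$-continuous on $\PP_3$, so we may assume that $F_n$ has the form \eqref{F}. All its moments converge to those of $F_\infty$, and Lemmas \ref{spectrum} and \ref{structure} apply. Since $d_W(F_n,F_\infty)>0$, we have $\eps>0$ for large $n$. Call a sequence \emph{negligible} if it is $O(\eps^k)$ for every $k$. By \eqref{contra} and Lemma \ref{structure},
\begin{equation}\label{negl}
\E[F^j]-\E[F_\infty^j]\ \text{ is negligible for each }j .
\end{equation}
We shall prove that
\begin{equation}\label{goal}
|\mu_l-\lambda_l|+\|T_{v_l}\|_\infty\ \text{ is negligible for each }l\le d.
\end{equation}
By \eqref{eps}, $\eps^2$ is then negligible, which is absurd because $0<\eps\to0$.

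The plan is as follows. The series $\MM_F/\MM_{F_\infty}$ diverges in general, so we approximate it by an algebraic function. We rescale this function near the point $1/\lambda_l$, where it takes the form treated in Lemma \ref{rigid}. The function $W$ plays the role of the effective potential of perturbative field theory.

\medskip\noindent\emph{Step 1: integrating over $E^\perp$.}
For $x\in E$,
\[
F(x+Y)=p(x)+\langle b_0(x),Y\rangle+\tfrac12I_2\big((A+T_x)^\circ\big)+\tfrac16I_3(T^\circ),
\]
where
\begin{align*}
p(x)&=\langle a,x\rangle+\tfrac12\langle x,Ax\rangle-\tfrac12\tr(\Pi A)+\tfrac16T(x,x,x)-\tfrac12\tr(\Pi T_x),\\
b_0(x)&=\Pi^\perp\big(a+Ax+\tfrac12T_xx-\tfrac12T[\Pi]\big).
\end{align*}
Define the formal power series in $t$
\[
M=t(A+T_x)^\circ,\quad S=(1-M)^{-1},\quad b=tb_0+\tfrac t2T^\circ[S-1],\quad \widetilde T=(S^{1/2})^{\otimes3}T^\circ .
\]
For a polynomial $g$,
\[
\E\big[e^{I_2(M)/2}g(Y)\big]=\exp\Big(\sum_{j\ge2}\frac{\tr M^j}{2j}\Big)\E\big[g(S^{1/2}Y)\big].
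\]
The substitution $Y\mapsto S^{1/2}Y$ turns $I_3(T^\circ)$ into $I_3(\widetilde T)+3\langle T^\circ[S-1],S^{1/2}Y\rangle$. Writing $\kappa_j$ for cumulants, we obtain the formal identity
\begin{equation}\label{K}
\log\E\big[e^{tF(x+Y)}\big]=tp(x)+\sum_{j\ge2}\frac{\tr M^j}{2j}+\sum_{j\ge2}\frac1{j!}\kappa_j\Big(I_1(S^{1/2}b)+\frac t6I_3(\widetilde T)\Big).
\end{equation}
Define $R(x,t)$ by
\begin{equation}\label{R}
\log\E\big[e^{tF(x+Y)}\big]=\frac t2\langle x,Ax\rangle+\frac{t^2}4\|T_x\|_2^2-\frac t2\sum_{l=1}^d\lambda_l+R(x,t).
\end{equation}
Fix an integer $J\ge4$. Define $R_J$ in the same way, but with both sums in \eqref{K} stopped at $j=J$, and with $S$ and $S^{1/2}$ replaced everywhere by their Taylor polynomials of degree $J$ in $M$. Put $U_J=\sum_{j=0}^JR_J^j/j!$. This is a polynomial in $(x,t)$ whose degree is bounded in terms of $J$.

For bounded $x$, Lemma \ref{structure} gives the following estimates for each coefficient in $t$:
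\[
\|M\|_2=O(1),\qquad \|M\|_\infty+|b|+\|\widetilde T\|_2=O(\eps).
\]
So $\|M^j\|_2=O(\eps^{j-1})$, $\tr M^j=O(\eps^{j-2})$, and the $j$th cumulant in \eqref{K} is $O(\eps^j)$ by (F1). The identity
\begin{equation}\label{square}
\tr M^2-t^2\|T_x\|_2^2=t^2\big(\|A^\circ\|_2^2+2\tr(A^\circ T_x)-2\|T_x\Pi\|_2^2+\|\Pi T_x\Pi\|_2^2\big)
\end{equation}
shows that its left side is $O(\eps)$. Consequently, coefficient by coefficient,
\begin{equation}\label{trunc}
R=O(\eps),\qquad R-R_J=O(\eps^{J-1}),\qquad U_J=1+O(\eps),\qquad e^R-U_J=O(\eps^{J-1}).
\end{equation}
Here and below we use that, for polynomials of bounded degree in boundedly many variables, estimates on bounded real sets are equivalent to estimates on the coefficients.

\medskip\noindent\emph{Step 2: integrating over $E$.}
Compress $\LL$ to the space $E\oplus\{T_x:x\in E\}$. We may assume that its dimension $d'\le2d$ does not depend on $n$. By \eqref{eigen}, this space contains $(v_l,B_l)$ for $l\le d$. Complete these vectors to an orthonormal eigenbasis $(v_l,B_l)_{l\le d'}$ of the compression, with eigenvalues $\mu_l$. For $l>d$ we have $\mu_l\to0$, and we set $\lambda_l=0$. Note that
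\begin{equation}\label{frame}
\sum_{l\le d'}v_l\otimes v_l=\Pi .
\end{equation}
By Schur's complement formula, the matrix of the form $|x|^2-t\langle x,Ax\rangle-\frac{t^2}2\|T_x\|_2^2$ on $E$ has determinant $\prod_l(1-t\mu_l)$ and inverse $\sum_l(1-t\mu_l)^{-1}v_l\otimes v_l$.

Let $\langle\cdot\rangle_t$ be the expectation of polynomials in independent centered Gaussians $\xi_l$ with variances $(1-t\mu_l)^{-1}$. It is defined for complex $t$ by Wick's formula. Exponentiating \eqref{R} and integrating over $x$ gives the formal identity
\[
\frac{\MM_F(t)}{\MM_{F_\infty}(t)}=\prod_{l\le d'}\Big(\frac{1-t\lambda_l}{1-t\mu_l}\Big)^{1/2}\Big\langle e^{R(\sum\xi_lv_l,\,t)}\Big\rangle_t .
\]
Define the function
\[
\Psi(t)=\prod_{l\le d'}\Big(\frac{1-t\lambda_l}{1-t\mu_l}\Big)^{1/2}\Big\langle U_J\Big(\sum\xi_lv_l,t\Big)\Big\rangle_t,
\]
with principal square roots. By \eqref{negl} and \eqref{trunc}, each Taylor coefficient of $\Psi^2-1$ at $0$ is $O(\eps^{J-1})$. Multiplied by a fixed power of $\prod_l(1-t\mu_l)$, the function $\Psi^2-1$ becomes a polynomial of bounded degree. The coefficients of this polynomial are therefore $O(\eps^{J-1})$. On a compact set avoiding $1/\lambda_1,\dots,1/\lambda_d$ we thus have $\Psi^2=1+O(\eps^{J-1})$. We also have $\Psi\to1$ there, by \eqref{trunc}. Hence
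\begin{equation}\label{Psi}
\Psi=1+O(\eps^{J-1})\quad\text{uniformly on such a set.}
\end{equation}

\medskip\noindent\emph{Step 3: rescaling near a pole.}
We prove \eqref{goal} by induction, in order of decreasing $|\lambda_l|$. Let $\lambda$ be the value under consideration. Dividing $F$ and $F_\infty$ by $\lambda$ preserves the eigenvectors and \eqref{negl}, and changes $\eps$ by a bounded factor. So we may assume $\lambda=1$. Split $\{1,\dots,d'\}$ into
\[
\Lambda=\{l:\lambda_l=1\},\qquad\Lambda_{\rm out}=\{l:|\lambda_l|>1\},\qquad\Lambda_{\rm in}=\{l:-1\le\lambda_l<1\}.
\]
By induction, \eqref{goal} holds on $\Lambda_{\rm out}$, which is empty at the first stage. For $y\in\R^\Lambda$ put $v=v(y)=\sum_{l\in\Lambda}y_lv_l$ and
\begin{gather*}
w_1(y)=\langle a,v\rangle+\tfrac12\tr(A^\circ T_v),\qquad w_3(y)=\tfrac16T(v,v,v)+\tfrac16\tr T_v^3,\\
\eta=\max_{l\in\Lambda}|\mu_l-1|^{1/2}+\max_{|y|=1}\big(\|T_v\|_4+|T_vv|^{1/2}+|w_1|+|w_3|^{1/3}\big).
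\end{gather*}
By Lemma \ref{structure}, $\eta\to0$. It suffices to prove that $\eta$ is negligible. Suppose it is not. Then, for some $k$, we may pass to a subsequence along which $\eta\ge\eps^k$.

Substitute
\[
x=x_0+x',\qquad x_0=v(y)/\eta,\qquad t=1-\eta^2\zeta,
\]
where $y$, $x'\in E$ and $\zeta$ range over bounded real sets, and put
\[
B=T_{x_0},\qquad u=\tfrac12\big(Bx_0+T[B^2]\big).
\]
By the definition of $\eta$, the quantities $\|B\|_4$, $|Bx_0|$ and $|u|$ are bounded, while $|x_0|$ and $\|B\|_2$ are $O(1/\eta)$. The matrix $B-B^\circ$ has bounded norm and rank at most $2d$. Hence $B^j-(B^\circ)^j$ is bounded in trace norm for each $j$, and \eqref{TB} gives
\begin{equation}\label{finrank}
T[B^j]=T[(B^\circ)^j]+o(1).
\end{equation}
Write $M=B^\circ+M'$. Then $M'=(T_{x'})^\circ+o(1)$ in $\|\cdot\|_2$. So $M'$ is bounded in $\|\cdot\|_2$ and tends to $0$ in $\|\cdot\|_\infty$ and $\|\cdot\|_4$.

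We now evaluate the terms of $R_J$. A factor $t$ in front of a quantity that is $O(1/\eta)$ can be replaced by $1$, at a cost $o(1)$. Using Lemma \ref{structure}, \eqref{square}, \eqref{finrank} and H\"older's inequality for Schatten norms, we get
\begin{align*}
tp(x)-\tfrac t2\langle x,Ax\rangle+\tfrac t2\textstyle\sum\lambda_l
&=\langle a,x_0\rangle+\tfrac16T(x_0,x_0,x_0)+\tfrac12(\tr B^\circ-\tr B)\\
&\qquad+\tfrac12\langle Bx_0,x'\rangle+\tfrac12\langle x',Bx'\rangle+o(1),\\
\tr M^2-t^2\|T_x\|_2^2&=2\tr(A^\circ B)+\tr(B^\circ)^2-\tr B^2+o(1),\\
\tr M^3&=\tr(B^\circ)^3+3\langle T[B^2],x'\rangle+o(1),\\
\tr M^j&=\tr(B^\circ)^j+o(1)\qquad(j\ge4).
\end{align*}
For $\tr M^3$ we used $|\tr(B^\circ M'^2)|\le\|B\|_4\|M'\|_4\|M'\|_2\to0$.

Next consider $b$. Since $\|T^\circ\|_2\to0$, the vectors $T^\circ[M']$ and $T^\circ[M^j]$, $j\ge2$, tend to $0$. The only terms of $b$ that might be large are $\Pi^\perp Ax_0$ and $\frac12T^\circ[B^\circ]=\frac12\Pi^\perp T[B]+o(1)$. They cancel, because \eqref{eigen} gives
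\[
\Pi^\perp\big(Ax_0+\tfrac12T[B]\big)=\frac1{2\eta}\sum_{l\in\Lambda}y_l\Big(1-\frac1{\mu_l}\Big)\Pi^\perp T[T_{v_l}]=O(\eta).
\]
Also $T_xx=Bx_0+2Bx'+o(1)$, and $\Pi^\perp T[B^2]=T^\circ[(B^\circ)^2]+o(1)=o(1)$. Therefore
\[
b=h+o(1),\qquad\text{where } h=\Pi^\perp(u+Bx').
\]
Finally $\|\widetilde T\|_2\to0$. By (F1), the truncated sum of cumulants in \eqref{K} equals $\frac12|S^{1/2}h|^2+o(1)$, with $S^{1/2}$ truncated and $M$ replaced by $B^\circ$.

Add up these estimates. Up to $o(1)$, $R_J$ is a polynomial in $(y,x')$ with bounded coefficients, which agrees up to degree $J$ in $y$ with the series
\begin{equation}\label{flat}
\begin{aligned}
R^\flat&=\frac{w_1}\eta+\frac{w_3}{\eta^3}+\sum_{j=1}^3\frac{\tr(B^\circ)^j-\tr B^j}{2j}+\langle u,x'\rangle+\frac12\langle x',Bx'\rangle\\
&\qquad+\sum_{j\ge4}\frac{\tr(B^\circ)^j}{2j}+\frac12\big\langle h,(1-B^\circ)^{-1}h\big\rangle .
\end{aligned}
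\end{equation}
This series vanishes at $y=0$. Hence, up to $o(1)$, $U_J$ is a polynomial with bounded coefficients which agrees with $e^{R^\flat}$ up to degree $J$ in $y$. By the formula for the Laplace transform of a Gaussian quadratic form, \eqref{flat} is equivalent to
\begin{equation}\label{flat2}
e^{R^\flat}=\exp\Big(\frac{w_1}\eta+\frac{w_3}{\eta^3}-\sum_{j=1}^3\frac{\tr B^j}{2j}\Big)\,
\E\Big[e^{\langle u,\,x'+Y\rangle+\frac12\langle x'+Y,\,B(x'+Y)\rangle}\Big].
\end{equation}

We shall also need
\begin{equation}\label{decouple}
Bv_l\to0\quad\text{and}\quad\langle u,v_l\rangle\to0\qquad(l\in\Lambda\cup\Lambda_{\rm out}).
\end{equation}
To see this, write $Bv_l=T_{v_l}x_0$ and $2\langle u,v_l\rangle=\langle x_0,T_{v_l}x_0\rangle+\tr(T_{v_l}B^2)$. For $l\in\Lambda_{\rm out}$, both are $O(\eta^{-2}\|T_{v_l}\|_\infty)$, which tends to $0$ by the induction hypothesis. For $l\in\Lambda$,
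\[
Bv_l=\tfrac12\eta^{-1}\partial_{y_l}(T_vv)=O(\eta),\qquad\langle u,v_l\rangle=\eta^{-2}\partial_{y_l}w_3=O(\eta).
\]

\medskip\noindent\emph{Step 4: Laurent coefficients.}
We evaluate $\Psi(1-\eta^2\zeta)$ on the complex circle $|\zeta|=3$. We use Step 3 with $y_l=\eta\xi_l$ for $l\in\Lambda$ and $x'=\sum_{l\notin\Lambda}\xi_lv_l$. Put $\delta_l=(\mu_l-1)/\eta^2\in[-1,1]$ for $l\in\Lambda$. Uniformly on the circle:
\begin{itemize}
\item for $l\in\Lambda$, the variance of $y_l$ is $(\zeta-\delta_l)^{-1}+o(1)$, and the $l$th square root in $\Psi$ is $(1-\delta_l/\zeta)^{-1/2}+o(1)$;
\item for $l\notin\Lambda$, the variance of $\xi_l$ tends to $(1-\lambda_l)^{-1}$, and the square root tends to $1$.
\end{itemize}
By \eqref{flat} and \eqref{decouple}, setting $\xi_l=0$ for $l\in\Lambda_{\rm out}$ changes each coefficient of $e^{R^\flat}$ by $o(1)$. For $l\in\Lambda_{\rm in}$ the limiting variance is at least $1/2$. So in \eqref{flat2} we may average over a genuine centered Gaussian vector $x'+Y$, with covariance
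\[
\Sigma=\Pi^\perp+\sum_{l\in\Lambda_{\rm in}}\frac{v_l\otimes v_l}{1-\lambda_l}\ \ge0 .
\]
Let $W$ be given by \eqref{W} for the matrix $\widehat B=\Sigma^{1/2}B\Sigma^{1/2}$, the vector $\widehat u=\Sigma^{1/2}u$, and the polynomial
\begin{equation}\label{pi}
\pi(y)=\frac{w_1(y)}\eta+\frac12\sum_{l\in\Lambda}\delta_ly_l^2+\frac{w_3(y)}{\eta^3}+\sum_{j=1}^3\frac{\tr\widehat B^j-\tr B^j}{2j}.
\end{equation}
The average of \eqref{flat2} is then $\exp(W(y)-\frac12\sum\delta_ly_l^2)$. The matrix $\Sigma-1$ has bounded norm and rank at most $d$, so
\begin{equation}\label{traces}
\tr\widehat B^j-\tr B^j=\tr(\Sigma B)^j-\tr B^j=O(\|B\|_\infty^j).
\end{equation}
Thus $W$ satisfies the boundedness hypotheses of Lemma \ref{rigid}. It does not depend on $J$.

Let $\mathbf N$ be a standard Gaussian vector of $\R^\Lambda$, let $g$ be a polynomial, and let $\zeta>1$. If the $y_l$ are independent centered Gaussians with variances $(\zeta-\delta_l)^{-1}$, then
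\[
\prod_{l\in\Lambda}(1-\delta_l/\zeta)^{-1/2}\,\E[g(y)]=\E\Big[g(\mathbf N/\sqrt\zeta)\,e^{\sum\delta_lN_l^2/(2\zeta)}\Big].
\]
The left side is holomorphic for $|\zeta|>1$. Its coefficient of $\zeta^{-m}$ is the Gaussian mean of the homogeneous part of degree $2m$ of $g(y)e^{\sum\delta_ly_l^2/2}$. Write $(e^W)_{2m}$ for the homogeneous part of degree $2m$ of $e^W$. For $1\le m\le J/2$ we conclude that
\[
\frac1{2\pi\mathrm i}\oint_{|\zeta|=3}\Psi(1-\eta^2\zeta)\,\zeta^{m-1}d\zeta=\E\big[(e^W)_{2m}(\mathbf N)\big]+o(1).
\]
For a small fixed $\varrho>0$ and large $n$, the function $\Psi$ is holomorphic on the annulus $3\eta^2\le|t-1|\le\varrho$. Move the contour to $|t-1|=\varrho$ and apply \eqref{Psi}. The integral is then seen to be $O(\eta^{-2m}\eps^{J-1})=O(\eps^{J-1-2mk})$. Since $J$ is arbitrary,
\[
\E\big[(e^W)_{2m}(\mathbf N)\big]\to0\qquad\text{for every }m\ge1.
\]

\medskip\noindent\emph{Step 5: conclusion.}
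In each even degree, the Gaussian mean of a homogeneous polynomial is a fixed positive multiple of its spherical mean. In odd degrees both means vanish. So Lemma \ref{rigid} applies, and $\|\widehat B\|_4$, $|\widehat u|$ and $|\pi|$ tend to $0$ uniformly for $|y|\le1$.

By \eqref{frame}, the matrix
\[
\Sigma_0=1-\sum_{l\in\Lambda\cup\Lambda_{\rm out}}v_l\otimes v_l=\Pi^\perp+\sum_{l\in\Lambda_{\rm in}}v_l\otimes v_l
\]
satisfies $\Sigma_0^2\le\Sigma_0\le2\Sigma$. Hence $\Sigma_0=\Theta\Sigma^{1/2}$ for a matrix $\Theta$ with $\|\Theta\|_\infty\le\sqrt2$. It follows that $\|\Sigma_0B\Sigma_0\|_4\to0$ and $\Sigma_0u\to0$. With \eqref{decouple}, this gives $\|B\|_4\to0$ and $u\to0$. Then $T[B^2]\to0$ by \eqref{TB}, and so $Bx_0\to0$. In other words,
\[
\|T_v\|_4=o(\eta),\qquad|T_vv|=o(\eta^2).
\]
By \eqref{traces}, the last sum in \eqref{pi} tends to $0$. Separating the degrees in $\pi\to0$ now gives
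\[
w_1=o(\eta),\qquad\mu_l-1=o(\eta^2)\quad(l\in\Lambda),\qquad w_3=o(\eta^3).
\]
Every term in the definition of $\eta$ is therefore $o(\eta)$, which is impossible. So $\eta$ is negligible. This completes the induction, proves \eqref{goal}, and proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{quartic}]
Let $X,Y_1,\dots,Y_m,Y_1',\dots,Y_m'$ be independent standard Gaussians. For $\eps>0$ and real numbers $c_i$ to be chosen, put
\[
U=m+1-\frac\eps2\sum_{i=1}^m i\big[(Y_i+X)^2+(Y_i'+c_i)^2\big].
\]
We shall arrange that $X^2U$ and $X^2$ have the same first $m$ moments. For small $t$, write
\[
w=\eps t,\qquad r_i=\frac{iw}{1+iw}\quad(1\le i\le m),\qquad\chi=1+\sum_{i=1}^mr_i .
\]
Since $\E[e^{-iw(Y_i+x)^2/2}]=(1+iw)^{-1/2}e^{-r_ix^2/2}$, we have $\E[e^{tU}\mid X]=g(t)e^{-(\chi-1)X^2/2}$, where
\[
g(t)=\exp\Big((m+1)t-\frac12\sum_{i=1}^mc_i^2r_i\Big)\prod_{i=1}^m(1+iw)^{-1}.
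\]
Multiply by $X^{2j}$, take expectations, and extract the coefficient of $t^j$:
\begin{equation}\label{momU}
\E[(X^2U)^j]=j!\,\E[X^{2j}]\;[t^j]\big(g\chi^{-j-1/2}\big).
\end{equation}
Because $tr_i=t-r_i/(i\eps)$, the function $z=t\chi$ satisfies
\[
z=(m+1)t-\sum_{i=1}^m\frac{r_i}{i\eps}.
\]
As in Lagrange inversion, we change variables in the residue at $0$ of $e^zz^{-j-1}dz$. This gives
\[
\frac1{j!}=[t^j]\big(e^zz'\chi^{-j-1}\big),\qquad\text{where } z'=\frac{dz}{dt}=\frac{d(w\chi)}{dw}.
\]
By \eqref{momU}, it is enough to have $g\equiv e^zz'\chi^{-1/2}$ modulo $t^{m+1}$. After taking logarithms, this reads
\begin{equation}\label{match}
\sum_{i=1}^m\Big(\frac1{i\eps}-\frac{c_i^2}2\Big)r_i\equiv\log\Big(\frac{d(w\chi)}{dw}\,\chi^{-1/2}\prod_{i=1}^m(1+iw)\Big)\pmod{w^{m+1}}.
\end{equation}
The right side is a real series in $w$ which vanishes at $0$ and does not involve $\eps$. We have $[w^j]r_i=-(-i)^j$ for $j\ge1$. By Vandermonde's determinant, the right side is therefore congruent to $\sum_i\beta_ir_i$ for some real $\beta_i$ depending only on $m$. For small $\eps$ we can take $c_i=(2/(i\eps)-2\beta_i)^{1/2}$, and then \eqref{match} holds.

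With further independent Gaussians $N_2,\dots,N_d$, set
\[
F=\frac{\lambda_1}2(X^2U-1)+\frac12\sum_{l=2}^d\lambda_l(N_l^2-1).
\]
By independence, $F$ has the same first $m$ moments as $F_\infty$. In particular it is centered. Its degree is exactly four, so (F1) gives $\|F\|_{L^p}\ge cp^2$, whereas $\|F_\infty\|_{L^p}\le Cp$. The two laws are different.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sparse}]
Let $j>d$ be odd with $s_j(F)=0$, and put $\varrho=\|F\|_{L^{j+1}}$. Recall that $P(0)=1$, $Q(0)=0$, and both polynomials have degree at most $d$. If $\varrho\ge1$, the identity $s_j(F)=0$ and H\"older's inequality give
\[
\varrho^{j+1}\le C\sum_{i=1}^dj^i\varrho^{j+1-i}.
\]
So $\|F\|_{L^{j+1}}\le C'j$ for infinitely many $j$, and (F1) shows that $F\in\PP_2$.

Write $F$ as in (F2). The series \eqref{gen} now converges near $0$, with sum
\[
h(t)=\MM_F(t)\,r(t),\qquad r=P\,(K_F'-K_{F_\infty}').
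\]
If $r=0$, the two moment generating functions coincide and we are done. Suppose that $r\ne0$. We show that $[t^j]h\ne0$ for all large $j$ of one parity, which contradicts the hypothesis.

If all $\nu_i$ vanish, then $\MM_F(t)=e^{\sigma^2t^2/2}$ with $\sigma>0$, and $r$ is a polynomial. As $j\to\infty$ with the parity of $\deg r$, the leading monomial of $r$ gives the dominant contribution to $[t^j]h$. This coefficient is then non-zero.

Otherwise let $\tau=1/\max_i|\nu_i|$. Let $\mathcal T$ be the non-empty set of those $t_0\in\{\tau,-\tau\}$ for which $1/t_0$ is one of the $\nu_i$. The function $h$ extends to a disc of radius larger than $\tau$, slit outwards along the real axis from the points of $\mathcal T$. Fix $t_0\in\mathcal T$ and let $m\ge1$ be the multiplicity of $1/t_0$. By (F2), near $t_0$,
\[
h(t)=(1-t/t_0)^{-\gamma}\exp\Big(\frac c{1-t/t_0}\Big)k(t),\qquad c=\frac{t_0^2}2\sum_{\nu_i=1/t_0}b_i^2\ \ge0,
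\]
where $\gamma\in m/2+\mathbb Z$, the function $k$ is holomorphic, and $k(t_0)$ is real and non-zero.

If $c=0$, then $\gamma\notin\{0,-1,-2,\dots\}$. This is clear for odd $m$. For even $m$ we use that the $\lambda_l$ are distinct. The residue of $K_F'-K_{F_\infty}'$ at $t_0$ is $-m/2$ or $(1-m)/2$, hence non-zero, and $P$ has at most a simple zero at $t_0$. So $r$ does not vanish at $t_0$, and $\gamma\ge m/2$.

Deform the contour in Cauchy's formula into a circle of radius $\tau_1>\tau$ together with a Hankel loop around each slit. This gives
\[
[t^j]h=\sum_{t_0\in\mathcal T}t_0^{-j}\alpha_j(t_0)+O(\tau_1^{-j}),
\]
where the loop contributions $\alpha_j(t_0)$ are real. Their asymptotics are classical:
\[
\alpha_j(t_0)\sim
\begin{cases}
k(t_0)\,j^{\gamma-1}/\Gamma(\gamma)&\text{if }c=0,\\[2pt]
C_{c,\gamma}\,k(t_0)\,j^{\gamma/2-3/4}e^{2\sqrt{cj}}\ \text{ with }C_{c,\gamma}>0&\text{if }c>0.
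\end{cases}
\]
The first is Darboux's formula \cite[Chapter VI]{FS}. The second is the formula of Perron and Wright \cite{Wr}, which comes from the saddle point on the circle $|1-t/t_0|=\sqrt{c/j}$. In both cases, for large $j$, $\alpha_j(t_0)$ has constant sign and $|\alpha_j(t_0)|$ is bounded below by a fixed negative power of $j$. The set $\mathcal T$ has at most two points, and they are opposite. So for one parity of $j$ all the terms of the sum have the same sign. For large $j$ of this parity, $[t^j]h\neq0$.
\end{proof}

\end{document}
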